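# Limited Overlap and Weak First Stages in Fuzzy Regression Discontinuity Designs: Minimax Risk of the Compliance-Weighted LATE with Discrete Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Compliance-Weighted LATE (CWLATE) of Caetano, Caetano and Escanciano (2026) weights covariate cells by population shares and squared first stages. A cell can therefore carry much of the weight while supplying almost no data near the cutoff. For discrete covariates, bounded outcomes and effects, and Hölder-smooth regressions, we determine the minimax risk of the CWLATE up to constants. The formula is explicit in the sample size, the first-stage strength, and the share and cutoff density of every cell. It applies to any known design whose cell densities vary by a bounded factor near the cutoff.

We also study a binned normal covariate that has correlation $\rho$ with a normal running variable, with two bounded derivatives. With a strong first stage, the usual rate $n^{-2/5}$ holds for $\rho^2<3/5$ and falls to $n^{-(1-\rho^2)+o(1)}$ above that value. With weak first stages, the loss begins at $\rho^2=1/5$. Beyond it, there are models in which the standard fuzzy RDD estimand can be estimated consistently and the CWLATE cannot. In this normal design, a plug-in estimator attains the optimal exponents without knowing the design.

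## 1 Introduction

In a fuzzy Regression Discontinuity Design (RDD), compliance often varies with covariates. Caetano, Caetano and Escanciano (2026), henceforth CCE, characterize the weighted averages of conditional effects that such a design identifies. They recommend the CWLATE, whose instrument is the most correlated with the conditional first stage $\delta_X(W_i)$.

Identification of the CWLATE requires that the strength $\tau_X=\mathbb E[\delta_X^2(W_i)]$ be positive and that each weighted cell occur on both sides of the cutoff. Both conditions are qualitative, and the estimation theory of CCE holds a finite set of cells and their first stages fixed. This leaves two questions: (i) how accurately can any procedure estimate the CWLATE, and (ii) how much overlap does it need to tolerate a weak first stage?

Our main result answers the first question for discrete covariates, bounded outcomes and effects, and regressions with Hölder smoothness $s$. Consider a known design in which each cell's density varies by at most a fixed factor near the cutoff. The minimax risk over $\{\tau_X\ge\tau\}$ is then given, up to constants, by two explicit optimization problems. The constants do not depend on the sample size, on $\tau$, on the number of cells, or on how rare any cell is at the cutoff.

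The second question has two answers. Let $q(W_i)$ be the conditional density of the running variable near the cutoff, and take $s=2$ and a covariate with geometric or lighter tails. With a strong first stage, the rate $n^{-2/5}$ is attainable if and only if $\mathbb E[q(W_i)^{-2/3}]<\infty$. For the error to be of order $n^{-2/5}/\sqrt\tau$ at every strength, $\mathbb E[q(W_i)^{-4}]<\infty$ is necessary, and any higher moment suffices.

The gap comes from squaring. When the observed first stages are small, a rare cell with high compliance can dominate the estimand. For a binned normal covariate, the two conditions correspond to squared correlations with the running variable of $3/5$ and $1/5$.

These findings do not contradict the theorems of CCE. They show that a maximally correlated instrument need not give an estimand that withstands weak first stages. The difficulty arises from combining squared first stages with population shares. In the normal design, it disappears when shares at the cutoff are used instead.

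Limited overlap is well studied for average treatment effects (Crump et al., 2009; Khan and Tamer, 2010), including minimax theory (Mou et al., 2023; Shirota, 2026). For linear functionals, such as a sharp RDD effect, a modulus of continuity determines the attainable accuracy (Donoho and Liu, 1991; Armstrong and Kolesár, 2018). Our first optimization problem is such a modulus, maximized over the first stage. The CWLATE is a ratio of quadratic functionals, so it requires the second problem as well.

That second problem builds on work on quadratic functionals (Bickel and Ritov, 1988; Collier et al., 2017) and on testing with unequal noise levels (Laurent et al., 2012; Valiant and Valiant, 2017). Zeng et al. (2024) give minimax bounds for treatment effects with many cells under strict overlap. Our optimal estimator combines bandwidths as in Smolyak (1963), and Cai and Yuan (2010) exploit the same product smoothness for covariance functions.

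Weak-identification-robust inference is available for the standard fuzzy RDD estimand (Noack and Rothe, 2024) and for instrumental-variable analogues of the CWLATE, which involve no smoothing bias (Boot and Nibbering, 2024; Yap, 2025; Vestre, 2026). We know of no earlier bound that treats smoothing bias, overlap and first-stage strength jointly.

Section 2 states the model and the minimax results. Section 3 describes the estimators, and Section 4 concludes. Proofs are in the Appendix.

## 2 Minimax Risk in RDD with Covariates

### 2.1 Model Setup

We observe $n\ge2$ i.i.d. copies of $(Y_i,X_i,Z_i,W_i)$. The treatment $X_i=X_i(Z_i)$ is binary, the outcome is $Y_i=Y_i(0)+\beta_iX_i$, and the running variable $Z_i$ has cutoff $0$. The covariate takes finitely or countably many values $w_j$, with probabilities $\pi_j>0$. The *design* is the law of $(Z_i,W_i)$, and $f_j(z)$ is its density at $(z,w_j)$.

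**Assumption 1 (Design).** There are numbers $p_j>0$ and $\bar c\ge1$ such that, for all $j$ and $|z|\le1$: (i) $f_j(z)\ge p_j$; (ii) $f_j(z)\le\bar c\,p_j$.

Write
$$N_j=np_j,\qquad q_j=p_j/\pi_j .$$
Thus $N_j$ measures the number of observations from cell $j$ near the cutoff, and $q_j$ measures its overlap. Both may be arbitrarily small.

For $V\in\{Y,X\}$, let $\delta_V(w_j)$ be the jump of $\mathbb E[V_i\mid Z_i=z,W_i=w_j]$ at $z=0$. The CWLATE is
$$\beta_{CW}=\frac{\tau_Y}{\tau_X},\qquad \tau_V=\sum_j\pi_j\,\delta_X(w_j)\,\delta_V(w_j).$$

**Assumption 2 (Smooth and Bounded RDD).** Fix $s,M>0$, and let $r=\lceil s\rceil$.

(i) The identifying assumptions of CCE hold. That is, $\mathbb E[Y_i(0)\mid Z_i=z,W_i]$ is continuous at $0$; $(\beta_i,X_i(z))$ is independent of $Z_i$ given $W_i$ for $z$ near $0$; $\mathbb E|\beta_i|<\infty$; and no cell contains both compliers and defiers.

(ii) $0\le Y_i\le1$, and conditional LATEs lie in $[-1,1]$, so that $|\delta_Y(w_j)|\le|\delta_X(w_j)|$.

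(iii) On $[-1,0)$ and on $[0,1]$, each $\mathbb E[V_i\mid Z_i=z,W_i=w_j]$ has a derivative of order $r-1$ that is Hölder with exponent $s-r+1$ and constant $M$.

Fix a design and $0<\tau\le1/16$. Let $\mathcal P(\tau)$ contain the data generating processes with this design that satisfy Assumption 2 and $\tau_X\ge\tau$. Let $\mathcal P^+(\tau)$ be the subclass with $\delta_X(w_j)\ge\sqrt\tau$ in every cell, which in particular has no defiers. The minimax risk is
$$R_n(\tau)=\inf_{\hat\beta}\ \sup_{P\in\mathcal P(\tau)}\mathbb E_P|\hat\beta-\beta_{CW}|,$$
where estimators may use the design and $\tau$.

Throughout, $a=s/(2s+1)$, so the usual RDD rate is $n^{-a}$. Constants in $\lesssim$ and $\asymp$ depend only on $(s,M,\bar c)$. Those in $O(\cdot)$ may also depend on a fixed design, and on $\tau$ when it is held fixed.

### 2.2 The Minimax Risk of the CWLATE

Consider all finite sets of cells and all widths $0<h_j\le b_j\le1$ on those cells such that
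$$\sum_j\pi_jb_j^{2s}\le\tau. \tag{1}$$
With $\ell_j=1+\log_2(b_j/h_j)$, define
$$\Lambda_1=\sup\Big\{\sum_j\pi_j(b_jh_j)^s:\ \sum_jN_jh_j^{2s+1}\le1\Big\}, \tag{2}$$
$$\Lambda_2=\sup\Big\{\sum_j\pi_j\ell_j(b_jh_j)^s:\ \sum_j\ell_jN_j^2(b_jh_j)^{2s+1}\le1\Big\}. \tag{3}$$
In each problem we call the objective the *value* and the constrained sum the *cost*.

**Theorem 2.1 (Minimax Risk).** Under Assumption 1, for all $n\ge2$ and $0<\tau\le1/16$,
$$R_n(\tau)\asymp\frac{\Lambda_1+\Lambda_2}{\tau}.$$
The upper bound uses only Assumption 1(i). The lower bound uses only Assumption 1(ii), and it holds already on $\mathcal P^+(\tau)$.

To read (2), think of $b_j^s$ as the first stage in cell $j$. Smoothness permits a change of width $h_j$ and height $h_j^s$ in the reduced form. This change moves $\tau_Y$ by $\pi_j(b_jh_j)^s$, and the sample carries information $N_jh_j^{2s+1}$ about it.

In (3) the first stage is uncertain too. Changes in the two regressions share an unknown sign, so only pairs of observations from one cell reveal them. The factor $\ell_j$ counts, up to a constant, the dyadic pairs of widths with the same product.

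### 2.3 First-Stage Strength and Overlap

The weakest first stage that the CWLATE tolerates is determined by
$$\Gamma_n=\sup\Big\{\sum_j\pi_jh_j^{2s}:\ \sum_jN_j^2h_j^{4s+2}\le1,\ 0\le h_j\le1\Big\}.$$

**Corollary 2.2 (Weak-Identification Boundary).** Under Assumption 1,
$$\min\{1,\Gamma_n/\tau\}\lesssim R_n(\tau)\lesssim(\Gamma_n/\tau)^{1/2}.$$
Hence, along any sequence of known designs with a common $\bar c$, uniformly consistent estimation is possible if and only if $\tau_n/\Gamma_n\to\infty$.

Taking $b_j^s=\sqrt\tau$ and $h_j^s=\min\{\sqrt\tau,n^{-a}\}$ in (2) shows that $R_n(\tau)\gtrsim\min\{1,n^{-a}\tau^{-1/2}\}$. This benchmark is the error of an ordinary Wald ratio with first stage $\sqrt\tau$. Whether it is attained depends on
$$J_1=\sum_j\pi_jq_j^{-s/(s+1)},\qquad J_2=\sum_j\big(\pi_jq_j^{-2s}\big)^{1/(s+1)}.$$
Say that $W_i$ has *light tails* if the number of cells with $2^{-k-1}<\pi_j\le2^{-k}$ is bounded in $k$. Geometric and Poisson covariates qualify.

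**Corollary 2.3 (Two Overlap Conditions).** Fix a design satisfying Assumption 1.

(a) For fixed $\tau$, $R_n(\tau)=O(n^{-a})$ only if $J_1<\infty$. The converse holds when $W_i$ has light tails.

(b) $R_n(\tau)=O(n^{-a}\tau^{-1/2})$ uniformly in $n$ and $\tau$ if and only if $J_2<\infty$.

With a common bandwidth, as in CCE, the variance contribution of cell $j$ is proportional to $\pi_j/q_j$. This suggests that $1/q$ needs a finite first moment. Part (a) shows that, with light tails, a moment of order $s/(s+1)$ is enough, because rare cells can use wider bandwidths.

Part (b) is much more demanding. Finiteness of $J_2$ implies a finite moment of order $2s$. With light tails, it follows from any finite moment of higher order.

### 2.4 Examples

**Example 2.1 (Binned Normal Covariate).** Let $(Z_i,W_i^*)$ be nondegenerate bivariate normal with correlation $\rho$. Let $W_i$ record the bin of $W_i^*$ on a fixed, equally spaced grid. One may think of $W_i^*$ as a lagged score. Write $\gamma=1-\rho^2$, and let $\beta_U$ denote the standard fuzzy RDD estimand, the ratio of the unconditional jumps.

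Here the two parts of Assumption 1 hold with different $p_j$. The difference does not affect exponents.

**Theorem 2.4 (Two Thresholds).** In Example 2.1, let $\tau_n=n^{-t+o(1)}\le1/16$ with $t\ge0$.

(a) If $t<\min\{\gamma,2a\}$, then $R_n(\tau_n)=n^{-\zeta+o(1)}$, where
$$\zeta=\min\{a-t/2,\ \ a(1-t/\gamma),\ \ \gamma-t\}.$$

(b) If $t>\min\{\gamma,2a\}$, then $\liminf_nR_n(\tau_n)>0$.

(c) If $\gamma>a$, then $R_n(\tau)=O(n^{-a})$ for fixed $\tau$. If $\gamma>2a$, then $R_n(\tau)=O(n^{-a}\tau^{-1/2})$ uniformly in $\tau$.

(d) For every $\rho$, $\beta_U$ can be estimated with risk $O(n^{-a}\tau^{-1/2})$, uniformly over $\mathcal P^+(\tau)$ and $\tau$.

The lower bounds hold on $\mathcal P^+(\tau_n)$. The upper bounds are attained without knowledge of the design or of $\tau$.

**Table 1: Minimax risk of the CWLATE in Example 2.1, $s=2$**

| Squared correlation | Risk | Consistency boundary for $\tau$ |
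|---|---|---|
| $\rho^2\le1/5$ | $n^{-2/5}\,\tau^{-1/2}$ | $n^{-4/5}$ |
| $1/5\le\rho^2\le3/5$ | $\big(n\,\tau^{1/(1-\rho^2)}\big)^{-2/5}$ | $n^{-(1-\rho^2)}$ |
| $\rho^2\ge3/5$ | $n^{-(1-\rho^2)}\,\tau^{-1}$ | $n^{-(1-\rho^2)}$ |

*Note: Entries hold up to factors $n^{o(1)}$. The risk column applies above the boundary.*

**Example 2.2 (An Unseen Cell).** In Example 2.1 take $s=2$ and $\rho^2=1/2$. Suppose that every cell has first stage $n^{-0.3}$ and zero effect. Then $\beta_U$ can be estimated with error $O(n^{-0.1})$.

Now consider a cell with population share about $n^{-0.55}$. It has about $n^{0.45}$ members in the sample, but the expected number near the cutoff is only about $n^{-0.1}$. Add the same fixed small bump, supported on $[0,1]$, to both regressions in this cell.

With probability tending to one, the sample is unchanged. Yet the cell's weight, of order $n^{-0.55}$, now exceeds the combined weight $n^{-0.6}$ of all other cells. The CWLATE moves from $0$ to $1-o(1)$. So, even under the original homogeneous process, a 95% interval that is valid over $\mathcal P^+(n^{-0.6})$ contains both values with probability at least $0.9-o(1)$.

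**Example 2.3 (Shares at the Cutoff).** The proofs of Theorem 2.1 and Corollary 2.2 use the $\pi_j$ only as known weights that sum to one. In Example 2.1, replace them by $\mathbb P(W_i=w_j\mid Z_i=0)$, both in the estimand and in $\tau_X$. By (12) in the Appendix, $J_2$ is then finite for every $\rho$. This version of the CWLATE therefore attains the benchmark when the design is known.

The simulations and application of CCE use only observations within the bandwidth. They are closer to this version than to the population-weighted definition.

## 3 Estimation of the CWLATE

Both estimators below have the form $\hat\tau_Y/\hat\tau_X$, truncated to $[-1,1]$ and set to $0$ if $\hat\tau_X\le0$.

**Minimax estimator for a known design.** Let $K$ be a bounded kernel supported on $[0,1]$ that integrates to one and has vanishing moments of orders $1,\dots,r-1$. For an observation $O=(Y,X,Z,W)$ and a bandwidth $g\le1$, put
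$$D_{V,j}(g;O)=\frac{1\{W=w_j\}\,V\operatorname{sign}(Z)\,K(|Z|/g)}{g\,f_j(Z)}.$$

Each retained cell has a coarse bandwidth $b_j$, a fine bandwidth $h_j$, and a threshold $P_j\le b_jh_j$. Appendix B specifies the retained cells and these three numbers. With $g_{jk}=2^{-k}b_j$, define
$$\Delta_{V,j,0}=D_{V,j}(g_{j0}),\qquad \Delta_{V,j,k}=D_{V,j}(g_{jk})-D_{V,j}(g_{j,k-1})\quad(k\ge1),$$
$$I_j=\{(k,l):\ g_{jk}\ge h_j,\ \ g_{jl}\ge h_j,\ \ g_{jk}g_{jl}\ge P_j\}.$$
The estimator uses
$$\hat\tau_V=\frac1{n(n-1)}\sum_{i\ne i'}G_V(O_i,O_{i'}),\qquad G_V(O,O')=\sum_{j\text{ retained}}\pi_j\sum_{(k,l)\in I_j}\Delta_{X,j,k}(O)\,\Delta_{V,j,l}(O'). \tag{4}$$
The threshold removes products of two fine increments, which have small means and large variances.

**Plug-in estimator for an unknown design.** Here each cell chooses its bandwidth from its own counts, in the spirit of Gaïffas (2005).

For $h\in\{1,1/2,1/4,\dots\}$, split $[0,h]$ into $2r-1$ equal intervals and keep the $r$ odd-numbered ones. Call $h$ *adequate* for a cell if each kept interval holds at least $h^{-2s}$ of its observations. At the smallest adequate $h$, take one observation from each interval and interpolate $V$ by a polynomial of degree $r-1$. Average the intercept over all such choices.

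Do the same on the left, and let $\hat\delta_V(w_j)$ be the difference of the two averages. If either side has no adequate $h$, set both jumps to zero. With sample shares $\hat\pi_j$, let
$$\hat\tau_V=\sum_j\hat\pi_j\,\hat\delta_X(w_j)\,\hat\delta_V(w_j). \tag{5}$$

To state its risk, define
$$\alpha_j=\min\{1,N_j^{-a}\},\qquad A_j=\alpha_j\min\big\{\pi_j/\tau,\ (\pi_j/\tau)^{1/2}\big\}.$$

**Theorem 3.1 (Plug-in Estimation).** Under Assumption 1(i), the estimator based on (5) has risk $\lesssim\sum_jA_j$ uniformly over $\mathcal P(\tau)$. Under Assumption 1(ii), every estimator has worst-case risk $\gtrsim\min\{1,\sup_jA_j\}$ over $\mathcal P^+(\tau)$.

The plug-in estimator is thus rate-optimal whenever a bounded number of cells dominate the sum.

## 4 Conclusions

The accuracy with which the CWLATE can be estimated depends jointly on first-stage strength and on overlap. Theorem 2.1 gives this dependence up to constants for known discrete designs satisfying Assumption 1. With a strong first stage, cell-specific bandwidths preserve the usual rate under less overlap than the common-bandwidth variance suggests. With a weak first stage, far more overlap is needed. When covariates predict the running variable, this favors computing compliance weights from shares at the cutoff.

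We have not determined the minimax risk when the design is unknown and many cells contribute comparably. The lower bound still applies there, but estimator (4) is unavailable.

# Appendix

We use two elementary inequalities. First, if $g_k=2^{-k}g$, then for any finitely many real $c_k$,
$$\int_0^\infty\Big(\sum_k|c_k|1\{z\le g_k\}\Big)^2dz=\sum_{k,l}|c_kc_l|\sqrt{g_kg_l}\;2^{-|k-l|/2}\le6\sum_kc_k^2g_k. \tag{6}$$

Second, since $|\beta_{CW}|\le1$, the truncated ratio satisfies
$$|\hat\beta-\beta_{CW}|\le4\big(|\hat\tau_X-\tau_X|+|\hat\tau_Y-\tau_Y|\big)/\tau_X. \tag{7}$$
If $\hat\tau_X\ge\tau_X/2$, this follows by writing the untruncated error as $(\hat\tau_Y-\beta_{CW}\hat\tau_X)/\hat\tau_X$. Otherwise the right side exceeds $2$.

## A Proof of the Lower Bound in Theorem 2.1

Fix a feasible point of (2) or (3), with value $\mathcal V$. We show that every estimator has worst-case risk $\gtrsim\mathcal V/\tau$ over $\mathcal P^+(\tau)$.

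**Step 1: Construction.** For (2), put $L_j=1$. For (3), put $L_j=1+\lfloor\frac12\log_2(b_j/h_j)\rfloor$, so that $\ell_j/3\le L_j\le\ell_j$. Put $L_j=0$ for cells that the feasible point does not use. For $0\le k<L_j$, let
$$b_{jk}=2^{-k}b_j,\qquad h_{jk}=2^kh_j\le b_{jk}.$$

Take a smooth $\psi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Given signs $\xi_{jk}\in\{-1,1\}$ and a constant $0<\kappa\le(1-2^{-s})/16$, define for $z\ge0$
$$u_j(z)=2\sqrt\tau+\kappa\sum_kb_{jk}^s\{2+\xi_{jk}\psi(z/b_{jk})\},\qquad v_j(z)=\kappa\sum_k\xi_{jk}h_{jk}^s\psi(z/h_{jk}).$$
Both functions are zero for $z<0$. They satisfy $|u_j|+|v_j|\le3/4$ and $u_j(0)\ge2\sqrt\tau+|v_j(0)|$.

Write $\tilde X=2X-1$ and $\tilde Y=2Y-1$. Let $P^1_\xi$ have the given design and
$$\mathbb P(\tilde X=x,\tilde Y=y\mid Z=z,W=w_j)=\tfrac14\{1+xu_j(z)+yv_j(z)\},\qquad x,y\in\{-1,1\}. \tag{8}$$
Let $P^0_\xi$ be the same law with every $v_j$ replaced by zero.

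**Step 2: These laws belong to $\mathcal P^+(\tau)$.** We treat $P^1_\xi$; the argument for $P^0_\xi$ is the same. We have $\delta_X(w_j)=u_j(0)/2\ge\sqrt\tau$ and $|\delta_Y(w_j)|=|v_j(0)|/2\le\delta_X(w_j)$. Moreover $\delta_X(w_j)\le\sqrt\tau+\frac3{32}b_j^s$, with $b_j=0$ in unused cells. So (1) gives $\tau_X\le2\tau$.

Within each sum, the bumps vary on the disjoint intervals $(g/2,g)$, where $g$ runs over their widths. Hence the $r$th derivatives of $u_j$ and $v_j$ are $\lesssim\kappa z^{s-r}$ in absolute value. Integrating this bound gives Assumption 2(iii) for small $\kappa$.

For Assumption 2(i), let $U_i$ be uniform on $[0,1]$ and independent of $(Z_i,W_i)$. In cell $j$, set
$$X_i(z)=1\{U_i\le(1+u_j(z))/2\},\qquad \beta_i=v_j(0)/u_j(0).$$
Draw $Y_i$ given $(X_i,Z_i,W_i)$ according to (8), and put $Y_i(0)=Y_i-\beta_iX_i$. The independence condition holds, and there are no defiers. The conditional mean of $Y_i(0)$ jumps by $\{v_j(0)-\beta_iu_j(0)\}/2=0$.

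**Step 3: Separation.** Draw the signs independently and uniformly. Under $P^0_\xi$ the CWLATE is zero. Under $P^1_\xi$ it equals $S/(4\tau_X)$, where $S=\sum_j\pi_ju_j(0)v_j(0)$ and
$$\mathbb ES=\kappa^2\sum_j\pi_jL_j(b_jh_j)^s\ge\kappa^2\mathcal V/3.$$

Bonami's inequality states that a polynomial $S$ of degree at most $d$ in independent uniform signs satisfies $\mathbb ES^4\le9^d(\mathbb ES^2)^2$ (O'Donnell, 2014, Section 9.1). Here $d=2$, so the Paley–Zygmund inequality gives $\mathbb P(S^2\ge\mathbb ES^2/4)\ge1/144$. Since $\mathbb ES^2\ge(\mathbb ES)^2$, with probability at least $1/144$,
$$|\beta_{CW}(P^1_\xi)|\ge2\eta,\qquad\text{where }\eta=\kappa^2\mathcal V/(96\tau).$$

**Step 4: The mixtures are close.** Let $Q^0$ and $Q^1$ be the laws of the sample after averaging over $\xi$. They give the same law to $(X_i,Z_i,W_i)_{i\le n}$. Under $Q^0$, the $\tilde Y_i$ are fair signs independent of everything else.

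A sign with mean $\mu$ has Kullback–Leibler divergence at most $\mu^2$ from a fair sign. The chain rule, Jensen's inequality and exchangeability therefore give
$$\mathrm{KL}(Q^1\|Q^0)\le n\,\mathbb E\Big[\mathbb E(\tilde Y_1\mid X_1,Z_1,W_1,O_2,\dots,O_n)^2\Big],$$
with expectations under $Q^1$.

Let bars denote posterior means given $O_2,\dots,O_n$. The pair $(Z_1,W_1)$ is independent of the signs and of these observations, and (8) is linear in $(u_j,v_j)$. So, in cell $j$, the inner expectation is
$$\frac{\bar v_j(Z_1)}{1+\tilde X_1\bar u_j(Z_1)},$$
whose absolute value is at most $4|\bar v_j(Z_1)|$. By Assumption 1(ii) and (6),
$$\mathrm{KL}(Q^1\|Q^0)\lesssim\kappa^2\sum_{j,k}N_jh_{jk}^{2s+1}\,\mathbb E\bar\xi_{jk}^{\,2}.$$

Revealing all the other signs can only increase $\mathbb E\bar\xi_{jk}^{\,2}$. Given those signs, let $\lambda_\pm$ be the densities of $(O_2,\dots,O_n)$ when $\xi_{jk}=\pm1$. The expected squared posterior mean is
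$$\int\frac{(\lambda_+-\lambda_-)^2}{2(\lambda_++\lambda_-)}\le\int\big(\sqrt{\lambda_+}-\sqrt{\lambda_-}\big)^2\lesssim N_jb_{jk}^{2s+1}.$$
For the last step, note that squared Hellinger distance is subadditive over observations. The probabilities in (8) are at least $1/16$. Flipping $\xi_{jk}$ changes them by at most $\kappa b_{jk}^s$, and only in cell $j$ for $0\le z\le b_{jk}$.

Since also $|\bar\xi_{jk}|\le1$,
$$\mathrm{KL}(Q^1\|Q^0)\lesssim\kappa^2\sum_{j,k}N_jh_{jk}^{2s+1}\min\{1,N_jb_{jk}^{2s+1}\}\le\kappa^2.$$
The final inequality uses the first term of the minimum for (2) and the second for (3). By Pinsker's inequality, we can fix $\kappa=\kappa(s,M,\bar c)$ so that the total variation distance is at most $1/288$.

**Step 5: Conclusion.** Extend $Q^1$ to include the signs. For any estimator,
$$Q^1(|\hat\beta-\beta_{CW}|\ge\eta)\ge\tfrac1{144}-Q^1(|\hat\beta|\ge\eta)\ge\tfrac1{288}-Q^0(|\hat\beta|\ge\eta).$$
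Thus some law in the family has risk at least $\eta/576$. Taking suprema over the feasible points of (2) and (3) completes the proof. ∎

## B Proof of the Upper Bound in Theorem 2.1

Let $\Lambda=\max\{\Lambda_1,\Lambda_2\}>0$ and $\varepsilon=2\Lambda/\tau$. If $\varepsilon\ge1$, the estimator $0$ has risk at most $\varepsilon$. Assume from now on that $\varepsilon<1$.

**Step 1: Bandwidths.** For $0<h\le1$, put $b(h)=\min\{1,\varepsilon^{-1/s}h\}$. Let $\mathrm{val}_{\nu j}(h)$ and $\mathrm{cost}_{\nu j}(h)$ be the contributions of cell $j$ at $(b(h),h)$ to the problem defining $\Lambda_\nu$, for $\nu=1,2$. The two ratios of cost to value are
$$(N_j/\pi_j)\,h\,\{h/b(h)\}^s\qquad\text{and}\qquad(N_j^2/\pi_j)\{b(h)h\}^{s+1}.$$
Both are continuous and increasing, and both vanish as $h\downarrow0$. Let $h_{\nu j}$ be the largest $h\le1$ with $2\Lambda\,\mathrm{cost}_{\nu j}(h)\le\mathrm{val}_{\nu j}(h)$.

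We claim that $\sum_j\mathrm{val}_{\nu j}(h_{\nu j})\le2\Lambda$. Suppose instead that a finite set of cells has total value $\mathcal V>2\Lambda$. Its cost is at most $\mathcal V/(2\Lambda)$. Since $b(h)^s\le h^s/\varepsilon$, its sum in (1) is at most $\tau\mathcal V/(2\Lambda)$.

Multiply all its widths by $(2\Lambda/\mathcal V)^{1/(2s)}$. The value and the sum in (1) are multiplied by $2\Lambda/\mathcal V$, and the cost by a smaller factor. The result is feasible and has value $2\Lambda$, a contradiction. This proves the claim.

Now set
$$h_j=\max\{h_{1j},h_{2j}\},\qquad b_j=b(h_j),\qquad P_j=b(h_{2j})h_{2j},\qquad \ell_j^*=1+\log_2\frac{b(h_{2j})}{h_{2j}},$$
and let $m_j=\pi_j\{(b_jh_j)^s+\ell_j^*P_j^s\}$. The claim gives $\sum_jm_j\le6\Lambda$.

Retain cell $j$ if $h_j<1$. For a retained cell, monotonicity of the two ratios gives
$$\frac{\pi_j}{N_jh_j}\le2\Lambda\Big(\frac{h_j}{b_j}\Big)^s,\qquad \frac{\pi_j}{N_j^2P_j}=2\Lambda P_j^s. \tag{9}$$
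Because $b(h)/h$ is nonincreasing, at most $\ell_j^*$ indices $k$ have $g_{jk}\ge h_j$.

Write $d_j=|\delta_X(w_j)|\le1$. Either $b_j=1$ or $h_j^s=\varepsilon b_j^s$. In both cases,
$$\pi_j(d_j+b_j^s)h_j^s+\pi_j(d_j+b_j^s)^2(h_j/b_j)^s\lesssim\varepsilon\pi_jd_j^2+m_j. \tag{10}$$
The right side sums to at most $\varepsilon\tau_X+6\Lambda\le4\varepsilon\tau_X$.

**Step 2: Bias.** Taylor's theorem gives $|\mathbb ED_{V,j}(g)-\delta_V(w_j)|\lesssim g^s$. Hence the means $\theta_{V,k}=\mathbb E\Delta_{V,j,k}$ sum to $\delta_V(w_j)$. Using Assumption 2(ii),
$$|\theta_{V,0}|\lesssim d_j+b_j^s,\qquad |\theta_{V,k}|\lesssim g_{jk}^s\quad(k\ge1).$$

A retained cell contributes bias at most $\pi_j\sum_{(k,l)\notin I_j}|\theta_{X,k}\theta_{V,l}|$. The pairs with $\min\{g_{jk},g_{jl}\}<h_j$ contribute $\lesssim\pi_j(d_j+b_j^s)h_j^s$.

The other omitted pairs have $g_{jk},g_{jl}\ge h_j$ and $g_{jk}g_{jl}<P_j\le b_jh_j$, which forces $k,l\ge1$. Summing a geometric series in $l$ for each $k$, they contribute $\lesssim\pi_j\ell_j^*P_j^s$.

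A dropped cell has $b_j=h_j=1$ and contributes at most $\pi_j\le m_j$. By (10),
$$|\mathbb E\hat\tau_V-\tau_V|\lesssim\varepsilon\tau_X.$$

**Step 3: Variance.** We have
$$|\Delta_{V,j,k}|\lesssim\frac{1\{W=w_j,\ |Z|\le\min(2g_{jk},1)\}}{g_{jk}f_j(Z)}.$$
Assumption 1(i) and (6) then give
$$\mathbb E\Big(\sum_kc_k\Delta_{V,j,k}\Big)^2\lesssim\sum_k\frac{c_k^2}{p_jg_{jk}}. \tag{11}$$
Hoeffding's variance formula for U-statistics yields
$$\operatorname{Var}(\hat\tau_V)\lesssim\frac{\mathbb E[\mathbb E(G_V\mid O)^2]+\mathbb E[\mathbb E(G_V\mid O')^2]}{n}+\frac{\mathbb EG_V^2}{n^2}.$$
Different cells have disjoint supports, so each second moment is a sum over cells.

In each conditional mean, the coefficient of an increment is $\lesssim\pi_j(d_j+b_j^s)$ in absolute value, and it vanishes if $g_{jk}<h_j$. By (11), (9) and (10), the first term is
$$\lesssim\sum_{j\text{ retained}}\frac{\pi_j^2(d_j+b_j^s)^2}{N_jh_j}\lesssim\Lambda\,\varepsilon\tau_X.$$
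Applying (11) in each argument and then using (9), the second term is
$$\lesssim\sum_{j\text{ retained}}\frac{\pi_j^2}{N_j^2}\sum_{(k,l)\in I_j}\frac1{g_{jk}g_{jl}}\lesssim\sum_{j\text{ retained}}\frac{\pi_j^2\ell_j^*}{N_j^2P_j}\le2\Lambda\sum_jm_j\lesssim\Lambda^2.$$

Since $\Lambda\le\varepsilon\tau_X$, we obtain $\mathbb E(\hat\tau_V-\tau_V)^2\lesssim(\varepsilon\tau_X)^2$. By (7), the risk is $\lesssim\varepsilon$. ∎

## C Remaining Proofs

**Proof of Corollary 2.2.** Take a finitely supported feasible point for $\Gamma_n$ and set $b_j=h_j$. If necessary, shrink all widths by a common factor until (1) holds with equality. This shows that $\Lambda_2\ge\min\{\tau,\Gamma_n\}$.

Conversely, the $h_j$ of any feasible point of (2) are feasible for $\Gamma_n$. Cauchy–Schwarz gives $\Lambda_1\le\sqrt{\tau\Gamma_n}$.

For (3), the widths $g_j=\sqrt{b_jh_j}$ are feasible for $\Gamma_n$, and
$$\ell_j(b_jh_j)^s=\ell_j(h_j/b_j)^{s/2}\,b_j^sg_j^s\lesssim b_j^sg_j^s.$$
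So $\Lambda_2\lesssim\sqrt{\tau\Gamma_n}$ as well. Now apply Theorem 2.1. ∎

**Proof of Corollary 2.3.** For positive $c_j$, Hölder's inequality and its equality case give
$$\sup\Big\{\sum_j\pi_jx_j^s:\ \sum_jc_jx_j^{2s+1}\le1\Big\}=\Big\{\sum_j(\pi_jc_j^{-a})^{1/(1-a)}\Big\}^{1-a}.$$
The right side is $n^{-a}J_1^{1-a}$ for $c_j=N_j$, and $n^{-2a}J_2^{1-a}$ for $c_j=N_j^2$. On a fixed finite set of cells, the maximizers tend to zero as $n\to\infty$. Fixed upper limits on the widths are therefore eventually slack.

*(a)* Taking $b_j^s=\sqrt\tau$ gives $\liminf_nn^a\Lambda_1\ge\sqrt\tau J_1^{1-a}$, which proves necessity.

Suppose now that $J_1<\infty$, and put $B=n^{-a}J_1^{1-a}$. Then $\Lambda_1\le B$, and $N_j^{-a}\le B/\pi_j$ for every $j$. In (3), we have $\ell_j\le1+\log_2\{1/(b_jh_j)\}$ and $(b_jh_j)^s\le\min\{1,N_j^{-2a}\}$. Thus $\ell_j(b_jh_j)^s\lesssim(b_jh_j)^{3s/4}$, and
$$\Lambda_2\lesssim\sum_j\pi_j\min\{1,(B/\pi_j)^{3/2}\}.$$
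With light tails, summing over dyadic ranges of $\pi_j$ shows that this is $O(B)$.

*(b)* Taking $x_j=h_j^2$ shows that $n^{2a}\Gamma_n$ is at most $J_2^{1-a}$ and converges to it. If $J_2<\infty$, Corollary 2.2 gives the bound. If $J_2=\infty$, take $\tau_n=\min\{\Gamma_n,1/16\}$. Then $R_n(\tau_n)\gtrsim1$, while $n^{-a}\tau_n^{-1/2}\to0$. ∎

**Proof of Theorem 3.1.** For the lower bound, use the single cell $j$ in (2), with $b_j^s=\min\{1,\sqrt{\tau/\pi_j}\}$ and $h_j^s=\min\{b_j^s,\alpha_j\}$. This gives $\Lambda_1/\tau\ge\min\{1,A_j\}$.

For the upper bound, fix a cell and a side, and condition on $(Z_i,W_i)_{i\le n}$. At the selected bandwidth $\hat h$, the interpolation points are at least $\hat h/(2r-1)$ apart. The Lagrange weights at zero are therefore bounded, and the bias is $\lesssim\hat h^s$. An observation in an interval holding $n'$ points has weight $\lesssim1/n'$ in absolute value, so the variance is $\lesssim\hat h^{2s}$.

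If $N_j\ge8r$, let $h^*$ be the smallest dyadic $h$ with $N_jh/(4r)\ge2h^{-2s}$. Then $h^{*s}\asymp\alpha_j$. At this bandwidth, the count of observations $2,\dots,n$ in each kept interval is binomial with mean at least $2h^{*-2s}$. By Chebyshev's inequality, $h^*$ is inadequate with probability at most $2rh^{*2s}$.

The conditional mean squared error is always $\lesssim1$, which also covers $N_j<8r$. Hence
$$\mathbb E\big[\{\hat\delta_V(w_j)-\delta_V(w_j)\}^2\mid W_1=w_j\big]\lesssim\alpha_j^2.$$

For any nonnegative symmetric function $T$ of the sample, $\mathbb E[\hat\pi_jT]=\pi_j\mathbb E[T\mid W_1=w_j]$. Also, $\sum_j(\hat\pi_j-\pi_j)\delta_X(w_j)\delta_V(w_j)$ has mean zero and variance at most $\tau_X/n$. Writing $d_j=|\delta_X(w_j)|$, we obtain
$$\mathbb E|\hat\tau_V-\tau_V|\lesssim\sum_j\pi_j(d_j\alpha_j+\alpha_j^2)+\sqrt{\tau_X/n}.$$

Since $d_j\le1$ and $\pi_jd_j^2\le\tau_X$, we have $\pi_jd_j\alpha_j/\tau_X\le A_j$. Separating the cases $\pi_j\le\tau$ and $\pi_j>\tau$ gives $\pi_j\alpha_j^2/\tau_X\le A_j+A_j^2$. Finally, $A_j\ge n^{-a}\pi_j/\sqrt\tau$, so $(n\tau_X)^{-1/2}\le\sum_jA_j$. The result follows from (7) and the fact that the risk never exceeds $2$. ∎

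**Proof of Theorem 2.4.** Index the bins by $j\in\mathbb Z$, and let $\omega$ be their width in standard deviations of $W_i^*$. Integrating the normal density over a bin gives, uniformly in $|z|\le1$,
$$\log\pi_j=-\frac{\omega^2j^2}{2}+O(1+|j|),\qquad \log f_j(z)=-\frac{\omega^2j^2}{2\gamma}+O(1+|j|). \tag{12}$$
We apply Theorem 3.1 with $p_j=\inf_{|z|\le1}f_j(z)$ for upper bounds. For lower bounds we use $p_j=\sup_{|z|\le1}f_j(z)$ and $\bar c=1$.

Put $x_j=\omega^2j^2/(2\log n)$. There are $O(\sqrt{\log n})$ cells with $x_j\le t+2$, and their $x_j$ become dense in $[0,t+2]$. For either choice of $p_j$, uniformly over these cells, $A_j=n^{F(x_j)+o(1)}$, where
$$F(x)=-a\max\{1-x/\gamma,\,0\}+\min\{t-x,\ (t-x)/2\}.$$
The remaining cells contribute at most $n^{-2+o(1)}$ to $\sum_jA_j$.

*(a)* The function $F$ is piecewise linear, with kinks at $t$ and $\gamma$, and it decreases beyond $\gamma$. Its maximum is therefore $\max\{F(0),F(t),F(\gamma)\}=-\zeta<0$. Both $\sup_jA_j$ and $\sum_jA_j$ equal $n^{-\zeta+o(1)}$.

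*(b)* If $t>2a$, then $F(0)>0$. If $t>\gamma$, then $F(\gamma)>0$. In either case $\sup_jA_j\to\infty$.

*(c)* We have both
$$\sum_jA_j\le n^{-a}\tau^{-1}\sum_j\pi_jp_j^{-a}\qquad\text{and}\qquad\sum_jA_j\le n^{-a}\tau^{-1/2}\sum_j\pi_j^{1/2}p_j^{-a}.$$
By (12), the first series converges when $\gamma>a$, and the second when $\gamma>2a$.

*(d)* On each side of the cutoff, every cell regression differs from its Taylor polynomial $T_j$ by $\lesssim|z|^s$. The coefficients of $T_j$ are uniformly bounded, because the regressions are bounded.

The conditional law of $W_i^*$ given $Z_i=z$ is a normal location family. Consequently $\sum_j\mathbb P(W_i=w_j\mid Z_i=z)T_j(z)$ has bounded derivatives of every order on each side of $[-1,1]$. Each pooled regression is thus a polynomial of degree $r-1$ up to $O(|z|^s)$ on each side.

This is the only smoothness used in the proof of Theorem 3.1. Treating the whole sample as one cell therefore estimates both unconditional jumps with error $O(n^{-a})$. On $\mathcal P^+(\tau)$, the unconditional first stage is at least $\sqrt\tau$ and $|\beta_U|\le1$. The argument for (7) gives the claim. ∎
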